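\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}

\title{Complex Moments, Determinacy and Density\\ on Unbounded Semialgebraic Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a compact basic semialgebraic set $K$, every linear functional that is nonnegative on the preordering of the constraints comes from a positive measure on $K$. This fails on unbounded sets, where the usual remedy is a growth condition of Carleman type. We prove a representation theorem that needs neither compactness nor a growth condition. In any dimension and for any constraints, every such functional is the moment functional of a complex measure on any prescribed complex neighborhood of $K$. Here a complex neighborhood is a set $\{|u|<|u_0|\}$ given by real polynomials with $\sup_K|u/u_0|<1$. We also show that the polynomials obeying a given polynomial bound on such a neighborhood, whatever their degrees, are dominated in the preordering by a single polynomial. The proofs rest on Skoda's $L^2$ division theorem. As a consequence, Schm\"udgen's fibre theorem extends to bounded functions whose integrals over the neighborhood are determined by moments, and a determinacy property of the neighborhood implies that the preordering is dense in the cone of positive polynomials. We verify this property for twisted cylinders over abelian varieties. One of them is a five-dimensional set whose preordering is dense for every finite description, and sequentially dense for none.
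\end{abstract}

The \emph{moment-SOS hierarchy} \cite{L01} replaces measures on a semialgebraic set
\[
K:=\{x\in\R^n : g_j(x)\ge 0,\ j=1,\ldots,m\}
\]
by linear functionals subject to semidefinite constraints. Let $Q(g)$ be the quadratic module generated by the $g_j$, and let
\[
T(g):=\Big\{\sum_{\alpha\in\{0,1\}^m}s_\alpha\,g_1^{\alpha_1}\cdots g_m^{\alpha_m} : s_\alpha \text{ is a sum of squares (SOS)}\Big\}
\]
be their preordering. We call a linear functional that is nonnegative on $T(g)$ a \emph{pseudo-moment functional}. When $K$ is compact, these functionals are exactly the positive measures on $K$ \cite{S91}. The same holds for $Q(g)$ under the Archimedean property \cite{P93}.

Two approaches are available when $K$ is unbounded. The first one restricts the functional. Under the Carleman condition it has a representing measure \cite{L13}. Henrion \cite{H25} showed in this way that $Q(g)$ is dense in the positive polynomials in $L^2(\mu)$ for every Carleman measure $\mu$, and built a regularized hierarchy on this result. For effective versions of related perturbation results see \cite{KMS26}. The second approach restricts the set. If some polynomials are bounded on $K$, then Schm\"udgen's \emph{fibre theorem} \cite{S03,CMN11} reduces the moment problem to their level sets.

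At the opposite extreme are the sets on which the polynomials of any given growth form a finite-dimensional space. There, every linear functional is represented by a signed measure on $K$ \cite{B39,S24}, and in dimension at least two some pseudo-moment functional has no positive representing measure \cite{Sch05}. Between the two extremes, Mondal and Netzer \cite{MN14} found sets with no nonconstant bounded polynomial, but with an infinite-dimensional space of polynomials of linear growth. They observed that none of the existing methods seems to apply. The difficulty is that these methods estimate a bounded polynomial through its powers, whereas a space of polynomials of given growth is not an algebra.

In this paper, we replace powers by \emph{division} with $L^2$ estimates in the complex domain. This gives the following statement, with no assumption on $g$ or on the functional.
\begin{quote}
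\emph{Every pseudo-moment functional is the moment functional of a complex measure on any prescribed complex neighborhood of $K$.}
\end{quote}
Complex neighborhoods are defined by rational inequalities that hold with a margin on $K$, see Definition \ref{def:nbhd}. Once such a measure is available, the passage from determinacy to density used in \cite{H25} applies to all pseudo-moment functionals. Determinacy is then a property of the set, and no longer a growth condition on the moments.

The paper is organized as follows. Sections \ref{sec:nbhd} and \ref{sec:division} prepare the division argument. In Section \ref{sec:arch} we prove a substitute for the Archimedean property that holds for every preordering $T(g)$ (Theorem \ref{thm:arch}). Section \ref{sec:moments} contains the representation theorem (Theorem \ref{thm:main}), which is our main result. In Section \ref{sec:density} we derive a fibre theorem for functions that need not be polynomials, and a determinacy criterion for density (Theorems \ref{thm:fibre} and \ref{thm:det}). They contain the solutions of the moment problem in \cite{S91,S03} as special cases. Section \ref{sec:abelian} verifies the criterion on twisted cylinders over abelian varieties, and Section \ref{sec:hierarchy} draws the consequence for the regularized hierarchy. In Section \ref{sec:examples} we give two explicit sets without nonconstant bounded polynomials. On the second one, $T(g)$ is dense for every description $g$, and sequentially dense for none.

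Our determinacy criterion is sufficient, and we do not claim that it is necessary. We do not examine it on the planar sets of \cite{MN14}.

\section{Complex Neighborhoods}\label{sec:nbhd}

We allow for equality constraints from the start. Let $V\subset\C^n$ be a nonsingular irreducible algebraic variety of dimension $N\ge1$, defined by real equations. The choice $V=\C^n$ covers all basic closed semialgebraic sets. Let $\R[V]$ and $\C[V]$ be the rings of real and complex polynomials on $V$. Given $g_1,\ldots,g_m\in\R[V]$, let
\[
K:=\{x\in V\cap\R^n : g_j(x)\ge0,\ j=1,\ldots,m\},
\]
which we assume to be nonempty. Let $T=T(g)\subset\R[V]$ be the preordering, and let $P(K)$ be the cone of polynomials that are nonnegative on $K$.

We write $f\preceq f'$ when $f'-f\in T$. For a function $f$ we let $f^*(z):=\overline{f(\bar z)}$, so that $ff^*$ is a sum of two squares in $\R[V]$ when $f\in\C[V]$. The Hermitian norm of a vector is denoted by $|\cdot|$, and
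\[
\theta:=1+z^Tz\in\R[V],\qquad \rho(z):=1+|z|^2 .
\]
From $\pm2z^\alpha z^\beta\preceq z^{2\alpha}+z^{2\beta}$ it follows that
\begin{equation}\label{eq:theta}
\text{for every $f\in\R[V]$ there are $C>0$ and $l\in\N$ such that } \pm f\preceq C\theta^l .
\end{equation}

Pseudo-moment functionals $\ell:\R[V]\to\R$ are extended to $\C[V]$ by linearity. The closure of $T$ in the finest locally convex topology is
\[
\overline T=\{p\in\R[V] : \ell(p)\ge0\text{ for every pseudo-moment functional }\ell\}.
\]
By Haviland's theorem, $\overline T=P(K)$ if and only if every pseudo-moment functional is represented by a positive measure on $K$, see e.g. \cite{M08}. This density property is known as the \emph{strong moment property}.

\begin{definition}\label{def:nbhd}
A \emph{complex neighborhood} of $K$ is a set
\[
\Omega=\{z\in V : |u(z)|<|u_0(z)|\}
\]
where $u_0\in\R[V]$ and $u\in\R[V]^r$ satisfy $|u|<\kappa|u_0|$ on $K$ for some constant $\kappa<1$.
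\end{definition}

Such a set is open in $V$, contains $K$, and is invariant under complex conjugation.

\begin{lemma}\label{lem:small}
Let $q,f_1,\ldots,f_s\in\R[V]$, where $q$ has no zero on $K$ and $R:=(f_1/q,\ldots,f_s/q)$ is bounded on $K$. Let $O\subset\C^s$ be an open set containing the closure of $R(K)$. Then there is a complex neighborhood of $K$ on which $q\neq0$ and $R$ takes its values in $O$.
\end{lemma}

\begin{proof}
The closure $Y$ of $R(K)$ is a compact subset of $\R^s$, so it is polynomially convex. Hence for each $\zeta\in\C^s\setminus Y$ there is a polynomial of modulus less than $1$ on $Y$ and greater than $2$ at $\zeta$. Taking the real or the imaginary parts of its coefficients, we get a real polynomial of modulus less than $1$ on $Y$ and greater than $1$ near $\zeta$.

Let $\Delta$ be a closed polydisc centered at $0$ with $Y$ in its interior. Finitely many of these polynomials suffice to exclude all points of $\Delta\setminus O$. Add to them the coordinates divided by the radius of $\Delta$, and raise them all to a high power. We obtain a real polynomial map $F$ with $|F|<1/2$ on $Y$ and $\{|F|<1\}\subset O$. Take $u_0:=q^j$ and $u:=q^jF(R)$ with $j=\deg F$.
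\end{proof}

\begin{remark}
If $K$ is compact, then every neighborhood of $K$ in $V$ contains a complex neighborhood. If $K$ is unbounded, complex neighborhoods are small in the sense of a compactification, not in the Euclidean sense. For the strip $K=[-1,1]\times\R$ we can force $z_1$ to be as close to $[-1,1]$ as we wish. For $K=\R$, every complex neighborhood contains all complex numbers of large modulus.
\end{remark}

\section{Polynomial Division}\label{sec:division}

In Sections \ref{sec:division}--\ref{sec:moments} we may replace a given complex neighborhood by a smaller one. We choose it as follows.

\begin{lemma}\label{lem:normal}
Every complex neighborhood of $K$ contains the closure of a complex neighborhood $\Omega=\{|u|<|u_0|\}$ with the following properties. There are $\kappa_0<1$, $C_0>0$, $j\in\N$, $a\in\R[V]$, a vector $b$ with entries in $\R[V]$, and $\sigma\in T$ such that, with $\Omega_0:=\{|u|<\kappa_0|u_0|\}$:
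\begin{itemize}
\item[(i)] two of the entries of $u$ are a nonzero constant and a nonzero constant multiple of $u_0$;
\item[(ii)] $|b|=|u|^j$ and $|a|\le C_0|b|$ on $V$, and $|a|\le|b|/7$ on $V\setminus\Omega_0$;
\item[(iii)] $\sigma\,b^Tb\preceq\sigma a^2$ and $1\preceq\sigma a^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Start from the data $u_0,u,\kappa$ of the given neighborhood. Since $u_0$ has no zero on the closed semialgebraic set $K$, the function $1/u_0$ grows at most polynomially on $K$. After multiplying $u_0$ and $u$ by a constant times a power of $\theta$, we may assume that $|u_0|\ge1$ on $K$.

Append to $u$ the entries $\delta$ and $\delta u_0$, and multiply $u$ by $1+\delta$. For small $\delta>0$ we still have $|u|<\kappa|u_0|$ on $K$, with a new $\kappa<1$. The closed set $\{|u|\le|u_0|\}$ now lies in the given neighborhood, and (i) holds.

Let $\kappa_0:=\sqrt\kappa$ and choose $j$ with $\kappa_0^j\le1/7$. Then $a:=(\kappa u_0)^j$ and $b:=u^{\otimes j}$ satisfy (ii). As $a^2-b^Tb>0$ on $K$, the Krivine-Stengle Positivstellensatz \cite{M08} gives $\sigma\in T$ with $\sigma(a^2-b^Tb)-1\in T$. This implies (iii).
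\end{proof}

The use of the multiplier $\sigma$ goes back to \cite{S91}. For $h\in\C[V]$ we let
\[
[h]:=\sigma a^2hh^*\in T,\qquad\text{so that}\quad hh^*\preceq[h].
\]

Choose finitely many algebraic $N$-vector fields $v_1,v_2,\ldots$ on $V$ without common zero. In local coordinates they form a holomorphic vector $v$, and $|v|^{-2}$ times the Lebesgue measure does not depend on the coordinates. Call this measure $d\mathrm{vol}$. For $V=\C^n$ we can take the Lebesgue measure itself. Let
\[
dm:=c\,|b|^{-4N}\rho^{-k_0}\,d\mathrm{vol},
\]
where $k_0\in\N$ and $c>0$ are chosen so that $m(V)=1$. The proof of Lemma \ref{lem:montel} shows that this is possible.

\begin{definition}
A \emph{weight} is a nonzero polynomial in $\rho$ with nonnegative coefficients. For a weight $W$ and an open set $E\subset V$, let
\[
\|\varphi\|_{W,E}^2:=\int_E\frac{|\varphi|^2}{W}\,dm .
\]
\end{definition}

\begin{lemma}\label{lem:montel}
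Let $W$ be a weight.
\begin{itemize}
\item[(i)] The holomorphic functions on $V$ with $\|\varphi\|_{W,V}<\infty$ form a finite-dimensional subspace of $\C[V]$.
\item[(ii)] A sequence of holomorphic functions on $\Omega$ that is bounded for $\|\cdot\|_{W,\Omega}$ has a subsequence that converges locally uniformly on $\Omega$ and for $\|\cdot\|_{W,\Omega_0}$.
\end{itemize}
\end{lemma}

\begin{proof}
By resolution of singularities, $V$ is a Zariski open subset of a nonsingular projective variety $X$ to which the three maps $[1:z]$, $[u_0:u]$ and $[v]$ into projective spaces extend as morphisms. Near any point of $X$, each of the vectors $(1,z)$, $(u_0,u)$ and $v$ is then a meromorphic function times a nonvanishing holomorphic vector. Moreover $|u|$ is comparable to $|(u_0,u)|$, and $W$ is comparable to a power of $\rho$.

Hence, in local coordinates on $X$, the measure $dm/W$ is comparable to $|F|^2$ times the Lebesgue measure, where $F$ is meromorphic with zeros and poles in $X\setminus V$. Likewise $1/\rho$ is comparable to the squared modulus of a holomorphic function vanishing on $X\setminus V$. So $m$ is finite when $k_0$ is large.

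If $\varphi$ is holomorphic and square integrable for $dm/W$, then $\varphi F$ is locally square integrable, and it extends holomorphically across $X\setminus V$. In case (i), $\varphi$ is therefore a rational function on $X$ whose poles are bounded by a fixed divisor in $X\setminus V$. This proves (i).

The sets $\Omega_0$ and $\Omega$ are the traces on $V$ of the preimages of two concentric balls under the morphism $[u_0:u]$. The first preimage is relatively compact in the second. So (ii) follows from Montel's theorem applied to the functions $\varphi F$.
\end{proof}

The next result is due to Skoda \cite{Sk72} for domains in $\C^N$. On manifolds it is the division theorem for holomorphic $N$-forms with values in a semipositive line bundle \cite{Sk78,D82}, applied to the anticanonical bundle.

\begin{theorem}[Skoda]\label{thm:skoda}
Let $\lambda$ be a measure on a Stein manifold of dimension $N$, which in local coordinates is $e^{-\psi}$ times the Lebesgue measure with $\psi$ plurisubharmonic. Let $b=(b_i)$ be a finite holomorphic vector without zeros, and let $f$ be holomorphic with $\int|f|^2|b|^{-4N-2}d\lambda<\infty$. Then $f=\sum_ib_if_i$ with $f_i$ holomorphic and
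\[
\sum_i\int|f_i|^2|b|^{-4N}d\lambda\le2\int|f|^2|b|^{-4N-2}d\lambda .
\]
\end{theorem}

What matters is that the constant $2$ does not depend on $\psi$. So the polynomials that we want to estimate can be built into the measure. Given a weight $W$ and a finite set $S\subset\C[V]$, let
\[
W_S:=\max\big(\{W\}\cup\{|f|^2 : f\in S,\ |f|^2\le W\text{ on }\Omega\}\big),
\]
\[
B_S(W):=\Big\{h\in\C[V] : \int_V\frac{|h|^2}{W_S}\,dm\le1\Big\}.
\]
The function $\log W_S$ is plurisubharmonic, and $W_S=W$ on $\Omega$. Since $W_S$ is bounded above by a weight, $B_S(W)$ is the unit ball of a finite-dimensional Hilbert space. It increases with $S$ and with $W$. Finally, as $m(V)=1$,
\begin{equation}\label{eq:input}
f\in S\ \text{ and }\ |f|^2\le W\text{ on }\Omega\quad\Longrightarrow\quad f\in B_S(W).
\end{equation}

\begin{lemma}\label{lem:division}
Let $\varepsilon_0:=1/(7C_0)$. If $h,h'\in B_S(W)$ and $\|h-h'\|_{W,\Omega_0}<\varepsilon_0$, then there are finitely many $h_i\in B_S(W)$ and $c_i\ge0$ such that
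\[
[h-h']\preceq\sum_ic_i\,[h_i],\qquad\sum_ic_i\le\frac14 .
\]
\end{lemma}

\begin{proof}
Let $f:=a(h-h')$. Splitting $V$ into $\Omega_0$ and its complement and using Lemma \ref{lem:normal}(ii), we get
\[
\int_V\frac{|f|^2}{|b|^2\,W_S}\,dm\le C_0^2\varepsilon_0^2+\frac4{49}=\frac5{49}.
\]
Apply Theorem \ref{thm:skoda} with $d\lambda=c\,\rho^{-k_0}W_S^{-1}d\mathrm{vol}$. It gives $f=\sum_ib_if_i$, where the numbers $c_i:=\int|f_i|^2W_S^{-1}dm$ have sum at most $10/49<1/4$. The $f_i$ are polynomials by Lemma \ref{lem:montel}(i). So $f_i=\sqrt{c_i}\,h_i$ with $h_i\in B_S(W)$.

By Lagrange's identity, $b^Tb\sum_if_if_i^*-ff^*$ is SOS. With Lemma \ref{lem:normal}(iii) we conclude that
\[
[h-h']=\sigma ff^*\preceq\sigma\,b^Tb\sum_if_if_i^*\preceq\sigma a^2\sum_if_if_i^*=\sum_ic_i[h_i].\qedhere
\]
\end{proof}

\section{Archimedean Bounds}\label{sec:arch}

Lemma \ref{lem:division} is a contraction estimate up to a compact error, as in the Cartan-Serre proof of finiteness of coherent cohomology. Here is its first consequence.

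\begin{theorem}\label{thm:arch}
For every complex neighborhood $\Omega$ of $K$ and every $k\in\N$, there are $C>0$ and $l\in\N$ such that
\[
C\theta^l-ff^*\in T(g)
\]
for all $f\in\C[V]$ with $|f|^2\le\rho^k$ on $\Omega$. The numbers $C$ and $l$ do not depend on $f$ or on its degree.
\end{theorem}

\begin{proof}
We may assume that $\Omega$ is as in Lemma \ref{lem:normal}. Let $W:=\rho^k$ and $B_S:=B_S(W)$. By Lemma \ref{lem:montel}(ii), the union of all the balls $B_S$ is totally bounded for $\|\cdot\|_{W,\Omega_0}$. Choose $h^1,\ldots,h^s$ in this union so that each of its elements is at distance less than $\varepsilon_0$ from one of them. They all lie in some $B_{S_0}$. Let $P_0:=2\sum_i[h^i]$.

Fix $S\supset S_0$. Say that $P\in T$ \emph{dominates} if $[h]\preceq P$ for all $h\in B_S$. Suppose that $P$ dominates. Given $h\in B_S$, pick $h^i$ close to $h$. Then Lemma \ref{lem:division} gives
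\[
[h]\preceq2[h^i]+2[h-h^i]\preceq P_0+\tfrac12P .
\]
So $P_0+\frac12P$ dominates as well.

Let $e_1,\ldots,e_D$ be an orthonormal basis of the space with unit ball $B_S$. Then $P_S:=\sum_i[e_i]$ dominates, by Lagrange's identity. By iteration, $2P_0+2^{-j}P_S$ dominates for every $j$. Apply this to the $e_i$ and sum, with $2^{-j}D\le1/2$. We get $P_S\preceq2DP_0+\frac12P_S$, that is, $P_S\preceq4DP_0$. Taking now $2^{j}\ge4D$, we see that $3P_0$ dominates.

The polynomial $3P_0$ does not depend on $S$. Given $f$, take $S:=S_0\cup\{f\}$. By \eqref{eq:input} we have $ff^*\preceq[f]\preceq3P_0$, and we conclude with \eqref{eq:theta}.
\end{proof}

\section{Complex Moments}\label{sec:moments}

A complex measure $\nu$ has \emph{finite moments} if $\int\rho^k\,d|\nu|<\infty$ for all $k\in\N$.

Theorem \ref{thm:arch} bounds a pseudo-moment functional on each growth class separately. This is not yet enough to produce a measure, for which we need one bound for all growth classes together. Indeed, a polynomial bounded on $\Omega$ by a sum of weights need not split into polynomials bounded by the individual weights. We overcome this with a maximality argument.

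\begin{theorem}\label{thm:main}
Let $\ell$ be a linear functional that is nonnegative on $T(g)$, and let $\Omega$ be a complex neighborhood of $K$. Then there is a complex measure $\nu$ on $\Omega$ with finite moments such that
\[
\ell(f)=\int_\Omega f\,d\nu\qquad\forall f\in\C[V].
\]
\end{theorem}

\begin{proof}
We take $\Omega$ as in Lemma \ref{lem:normal} and construct $\nu$ on its closure. Let $\|h\|_\ell:=\ell([h])^{1/2}$. This is a seminorm on $\C[V]$, and by the Cauchy-Schwarz inequality
\begin{equation}\label{eq:cs}
|\ell(h)|^2\le\ell(1)\,\ell(hh^*)\le\ell(1)\,\|h\|_\ell^2 .
\end{equation}

Consider triples $(W,\varphi,s)$, where $W$ is a weight, $\varphi$ is holomorphic on $\Omega$ with $\|\varphi\|_{W,\Omega}\le1$, and $s\ge0$. For a set $\Gamma$ of triples, let
\[
M_\Gamma(W):=\sup\{s : (W,\varphi,s)\in\Gamma\text{ for some }\varphi\}.
\]
We call $\Gamma$ \emph{admissible} if the following holds for every weight $W$:
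\begin{itemize}
\item[(a)] $(W,0,0)\in\Gamma$, and $(W,\varphi,s)\in\Gamma$ implies $(W',\varphi,s)\in\Gamma$ for all weights $W'\ge W$;
\item[(b)] $M_\Gamma(W)<\infty$;
\item[(c)] if $(W,\varphi,s),(W,\varphi',s')\in\Gamma$ and $\|\varphi-\varphi'\|_{W,\Omega_0}<\varepsilon_0$, then $s\le s'+\frac12M_\Gamma(W)$.
\end{itemize}

\emph{Step 1: polynomials give admissible sets.} For a finite set $S\subset\C[V]$, let
\[
\Gamma_S:=\{(W,\,h|_\Omega,\,\|h\|_\ell) : W\text{ a weight},\ h\in B_S(W)\}.
\]
Property (a) is clear, and (b) holds because $B_S(W)$ is a ball in finite dimension. For (c), apply $\ell$ to the inequality of Lemma \ref{lem:division}. This gives $\|h-h'\|_\ell^2\le\frac14M_{\Gamma_S}(W)^2$, and (c) follows from the triangle inequality.

\emph{Step 2: a directed union of admissible sets is admissible.} Let $\Gamma=\bigcup_i\Gamma_i$ be such a union. Only (b) needs a proof. Fix $W$. By Lemma \ref{lem:montel}(ii) there are finitely many triples $(W,\varphi_k,s_k)\in\Gamma$ such that every $(W,\varphi,s)\in\Gamma$ satisfies $\|\varphi-\varphi_k\|_{W,\Omega_0}<\varepsilon_0$ for some $k$. For each $\Gamma_i$ containing these triples, (c) gives
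\[
M_{\Gamma_i}(W)\le\max_ks_k+\tfrac12M_{\Gamma_i}(W).
\]
Since $M_{\Gamma_i}(W)$ is finite, it is at most $2\max_ks_k$. The same bound then holds for $M_\Gamma(W)$.

\emph{Step 3: limits preserve admissibility.} Let $\Gamma$ be admissible and let $J\in\N$. Let $\Gamma^J$ be the set of triples $(W,\varphi,s)$ for which there is a sequence
\[
(W+\eta_i\rho^J,\ \varphi_i,\ s_i)\in\Gamma
\]
with $0\le\eta_i\to0$, $s_i\to s$, and $\varphi_i\to\varphi$ locally uniformly on $\Omega$. The condition $\|\varphi\|_{W,\Omega}\le1$ on such a limit is automatic, by Fatou's lemma. Clearly $\Gamma^J$ contains $\Gamma$ and satisfies (a). Moreover
\begin{equation}\label{eq:limit}
M_{\Gamma^J}(W)=\lim_{\eta\downarrow0}M_\Gamma(W+\eta\rho^J).
\end{equation}
Indeed, the limit exists and is finite by (a) and (b), and it bounds the left-hand side. For the reverse inequality, take nearly maximizing triples along a sequence $\eta_i\downarrow0$ and extract a convergent subsequence with Lemma \ref{lem:montel}(ii). In particular $\Gamma^J$ satisfies (b).

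To prove (c), let $(W,\varphi,s)$ and $(W,\varphi',s')$ be in $\Gamma^J$ with $\|\varphi-\varphi'\|_{W,\Omega_0}<\varepsilon_0$. Let $(\varphi_i,s_i)$ and $(\varphi_i',s_i')$ come from their defining sequences. Fix $\eta>0$ and let $W':=W+\eta\rho^J$. By (a), the triples $(W',\varphi_i,s_i)$ and $(W',\varphi_i',s_i')$ lie in $\Gamma$ for large $i$. By Lemma \ref{lem:montel}(ii),
\[
\|\varphi_i-\varphi_i'\|_{W',\Omega_0}\to\|\varphi-\varphi'\|_{W',\Omega_0}\le\|\varphi-\varphi'\|_{W,\Omega_0}<\varepsilon_0 .
\]
Hence $s_i\le s_i'+\frac12M_\Gamma(W')$ for large $i$. Let $i\to\infty$, then $\eta\downarrow0$, and use \eqref{eq:limit}. So $\Gamma^J$ is admissible.

\emph{Step 4: one bound for all polynomials.} By Steps 1 and 2, the union of all the $\Gamma_S$ is admissible. By Step 2 and Zorn's lemma it lies in a maximal admissible set $\Gamma$. By Step 3, $\Gamma^J=\Gamma$ for every $J$, so that \eqref{eq:limit} becomes
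\[
\lim_{\eta\downarrow0}M_\Gamma(W+\eta\rho^J)=M_\Gamma(W)\qquad\text{for all $W$ and $J$.}
\]
Let $M:=M_\Gamma(1)+1$. We can therefore choose successively $0<\eta_J\le1/J!$ such that the weights
\[
W^{(J)}:=1+\eta_1\rho+\cdots+\eta_J\rho^J
\]
satisfy $M_\Gamma(W^{(J)})<M$ for all $J$. They converge, uniformly on bounded sets, to a function $W^{(\infty)}$ that grows faster than every power of $\rho$.

Let $f\in\C[V]$ satisfy $|f|^2\le\frac12W^{(\infty)}$ on $\Omega$. Fix $J_0>\deg f$. Outside a large ball we have $|f|^2\le W^{(J_0)}$, and on this ball we have $\frac12W^{(\infty)}\le W^{(J)}$ for large $J$. So $|f|^2\le W^{(J)}$ on $\Omega$ for some $J$. By \eqref{eq:input}, the triple $(W^{(J)},f|_\Omega,\|f\|_\ell)$ belongs to $\Gamma_{\{f\}}\subset\Gamma$, and hence $\|f\|_\ell\le M$. By homogeneity and \eqref{eq:cs},
\begin{equation}\label{eq:weighted}
|\ell(f)|\le M\sqrt{2\ell(1)}\ \sup_\Omega\frac{|f|}{\sqrt{W^{(\infty)}}}\qquad\forall f\in\C[V].
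\end{equation}

\emph{Step 5: duality.} The functions $f/\sqrt{W^{(\infty)}}$ are continuous on the closure of $\Omega$ and vanish at infinity. By \eqref{eq:weighted} and the theorems of Hahn-Banach and Riesz, there is a finite complex measure $\nu_0$ on this closure such that $\nu:=\nu_0/\sqrt{W^{(\infty)}}$ represents $\ell$. The moments of $\nu$ are finite because of the growth of $W^{(\infty)}$.
\end{proof}

\begin{corollary}\label{cor:closure}
Let $\Omega$ be a complex neighborhood of $K$. A polynomial $p\in\R[V]$ belongs to $\overline{T(g)}$ if and only if it belongs to the $L^2(\mu)$ closure of $T(g)$ for every positive measure $\mu$ on $\Omega$ with finite moments.
\end{corollary}

\begin{proof}
If $p$ is not in the $L^2(\mu)$ closure of $T$, a separating real functional is a pseudo-moment functional that is negative at $p$. Conversely, let $\nu$ represent a pseudo-moment functional $\ell$. Then $\ell$ is continuous on $L^2(|\nu|)$, so it is nonnegative on the closure of $T$ in this space.
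\end{proof}

\begin{remark}
The measure $\nu$ depends on $\Omega$, and the proof gives no rate for its decay. We do not know whether $\Omega$ can always be replaced by $K$ itself.
\end{remark}

\section{Determinacy and Density}\label{sec:density}

From now on $\Omega$ is again an arbitrary complex neighborhood of $K$.

\begin{definition}
A \emph{null measure} is a complex measure on $\Omega$ with finite moments that annihilates $\C[V]$. A continuous function of polynomial growth on $\Omega$ is \emph{determinate} if every null measure annihilates it. Equivalently, its integral with respect to a complex measure on $\Omega$ with finite moments depends only on the moments $\int z^\alpha d\nu$. Let $\A$ be the set of determinate functions $f$ with $f^*=f$.
\end{definition}

The second part of the next lemma follows the orthogonality argument of \cite[Thm. 2]{H25}.

\begin{lemma}\label{lem:algebra}
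\begin{itemize}
\item[(i)] $\A$ is a real algebra containing $\R[V]$, and it is closed under uniform limits.
\item[(ii)] If $\nu$ represents a pseudo-moment functional as in Theorem \ref{thm:main}, then $\int f^2s\,d\nu\ge0$ for all $f\in\A$ and $s\in T$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $f,f'\in\A$ and let $\nu$ be a null measure. For every polynomial $h$, the measure $h\nu$ is null, so $\int hf\,d\nu=0$. Thus $f\nu$ is null, and $\int ff'\,d\nu=0$. The other assertions are clear.

(ii) Let $\mu$ be the sum of $|s\nu|$ and its image under conjugation. If $\varphi\in L^2(\mu)$ is orthogonal to $\C[V]$, then $\bar\varphi\mu$ is a null measure, so $\varphi$ is orthogonal to $f$. Hence there are polynomials $f_i\to f$ in $L^2(\mu)$. Since $\mu$ is invariant under conjugation and $f^*=f$, we may replace $f_i$ by $(f_i+f_i^*)/2\in\R[V]$. Then $f_i^2s\in T$, and $\int f^2s\,d\nu=\lim_i\int f_i^2s\,d\nu\ge0$.
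\end{proof}

\begin{theorem}\label{thm:fibre}
Let $h_1,\ldots,h_s\in\A$ be bounded on $\Omega$. For $\lambda\in\R^s$, let $I_\lambda$ be the ideal of the polynomials of $\R[V]$ that lie in $\sum_i(h_i-\lambda_i)\A$. Then
\[
\overline{T(g)}=\bigcap_{\lambda\in\R^s}\overline{T(g)+I_\lambda}.
\]
\end{theorem}

\begin{proof}
Let $p\notin\overline T$. We must find $\lambda$ and a pseudo-moment functional that vanishes on $I_\lambda$ and is negative at $p$.

\emph{Step 1: an extreme functional.} We use Choquet's method of caps \cite{Ph01}. Let $\ell_0$ be a pseudo-moment functional with $\ell_0(p)<0$. Choose $c_k>0$ such that $\Phi(\ell):=\sum_{k\ge0}c_k\ell(\theta^k)$ satisfies $\Phi(\ell_0)\le1$. By \eqref{eq:theta}, $\Phi$ is positive at every nonzero pseudo-moment functional, and those with $\Phi\le1$ form a compact convex set for pointwise convergence.

On this set, evaluation at $p$ attains its negative minimum at an extreme point $\ell$, and $\Phi(\ell)=1$. Suppose that $\ell=\ell_1+\ell_2$ with nonzero pseudo-moment functionals $\ell_i$. Then $\ell$ is a convex combination of the $\ell_i/\Phi(\ell_i)$, so each $\ell_i$ is a multiple of $\ell$.

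\emph{Step 2: the $h_i$ act as scalars.} Let $\nu$ represent $\ell$ as in Theorem \ref{thm:main}, and let $c>\sup_\Omega|h_i|$. The binomial series shows that $c\pm h_i$ are squares in $\A$. By Lemma \ref{lem:algebra}(ii),
\[
\ell_\pm(f):=\int(c\pm h_i)f\,d\nu
\]
are nonnegative on $T$. They are real because $\R[V]=T-T$. Their sum is $2c\ell$, so $\ell_+=(c+\lambda_i)\ell$ for some $\lambda_i\in\R$. This means that $(h_i-\lambda_i)\nu$ is a null measure. It therefore annihilates $\A$, and $\ell$ vanishes on $I_\lambda$.
\end{proof}

In particular, the fibre theorem can hold for \emph{unbounded} polynomials.

\begin{theorem}\label{thm:det}
Let $q\in\R[V]$ and $f=(f_1,\ldots,f_s)\in\R[V]^s$. Suppose that on some complex neighborhood $\Omega$ of $K$ we have $|q|\ge c(1+|f|)$ with $c>0$, and that $1/q$ is determinate on $\Omega$. Then
\begin{equation}\label{eq:fibres}
\overline{T(g)}=\bigcap_{\lambda\in\R^s}\overline{T(g)+(f_1-\lambda_1,\ldots,f_s-\lambda_s)} .
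\end{equation}
If $f=(z_1,\ldots,z_n)$, then $T(g)$ is dense in $P(K)$, and every pseudo-moment functional is represented by exactly one positive measure on $K$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:fibre} to the bounded functions $h_0:=1/q$ and $h_i:=f_i/q$, which lie in $\A$. The ideal $I_\lambda$ contains $1-\lambda_0q$ and $f_i-\lambda_iq$. If $\lambda_0=0$ it is the unit ideal. Otherwise it contains all the $f_i-\lambda_i/\lambda_0$. This proves \eqref{eq:fibres}.

Let $f=(z_1,\ldots,z_n)$. Then $T+(z-\lambda)$ is $\{p : p(\lambda)\ge0\}$ if $\lambda\in K$, and it is $\R[V]$ otherwise. So $\overline T=P(K)$, and representing measures on $K$ exist. The difference of two of them is a null measure, so they agree on all polynomials in $h=(h_0,\ldots,h_n)$. The map $h$ is a homeomorphism of $K$ onto a bounded subset of $\R^{n+1}$. By the Weierstrass theorem the two measures are equal.
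\end{proof}

\begin{remark}
If $f$ is bounded on $K$, the assumptions hold with $q=1$, by Lemma \ref{lem:small}. We then recover the fibre theorem \cite{S03,CMN11}, and for compact $K$ the solution of the moment problem in \cite{S91}. Solving moment problems by inverting a polynomial is an idea of \cite{PV99}, and density conditions that allow this for one given functional appear in \cite{M14}. Theorem \ref{thm:main} turns them into a condition on $K$ alone, which covers all functionals and all descriptions $g$.
\end{remark}

\begin{remark}
Products of constraints were used only to obtain Lemma \ref{lem:normal}(iii). Suppose that $\Omega=\{|u|<|u_0|\}$, that $u$ has a nonzero constant entry, and that $\kappa^2u_0^2-u^Tu\in Q(g)$ for some $\kappa<1$. In the proof of that lemma it then suffices to append $\delta u_0$ and rescale, and (iii) holds in $Q(g)$ with a constant $\sigma$. So Theorems \ref{thm:arch}--\ref{thm:det} hold for $Q(g)$ and this $\Omega$. This is a rational version of Putinar's ball constraint. Some such assumption is needed, since there are quadratic modules with compact $K$ that are not dense in $P(K)$ \cite{N09}.
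\end{remark}

\section{Abelian Cylinders}\label{sec:abelian}

We now give a class of sets to which Theorem \ref{thm:det} applies with a nonconstant $q$. Let $A\subset\mathbb P^k$ be a real abelian variety of dimension $\gamma\ge1$, not contained in the hyperplane at infinity. Let $A_0\subset\C^k$ be its affine part, with coordinates $x_1,\ldots,x_k$, and let $x_0:=1$. Write $A=\C^\gamma/\Lambda$, with conjugation $t\mapsto\bar t$. The gradient $\nabla$ with respect to $t$ maps $\R[A_0]$ into $\R[A_0]^\gamma$. Given $e\ge0$, let
\[
V:=A_0\times\C^\gamma\times\C^e,\qquad z=(x,y,\xi),\qquad q:=1+x^Tx .
\]
We assume that there is a constant $c>0$ such that
\begin{equation}\label{eq:cylinder}
\Big|y-\frac{\nabla q}{2q}\Big|\le c\quad\text{on }K .
\end{equation}

The geometry behind \eqref{eq:cylinder} is Serre's example of a non-affine variety that is analytically a product of copies of $\C^*$, see \cite[Ch. VI]{H70}. We recall it with theta functions \cite{BL04}. We have $x_i=\vartheta_i/\vartheta_0$, where the $\vartheta_i$ are entire functions without common zero and
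\begin{equation}\label{eq:automorphy}
\vartheta_i(t+\omega)=\exp(\eta_\omega^Tt+c_\omega)\,\vartheta_i(t),\qquad\omega\in\Lambda .
\end{equation}
The map $\omega\mapsto\eta_\omega$ is additive. The alternating form $\eta_\omega^T\omega'-\eta_{\omega'}^T\omega$ is nondegenerate, because the hyperplane section is ample. We may assume that $\vartheta_0^*=\vartheta_0$. Indeed, these two theta functions have the same divisor, so $\vartheta_0^*=e^{H}\vartheta_0$ with $H$ a polynomial of degree at most two and $H^*=-H$, and we can multiply all the $\vartheta_i$ by $e^{H/2}$.

By nondegeneracy, the vectors $(\omega,\eta_\omega)$ form a group generated by a complex basis of $\C^{2\gamma}$. Let $G$ be the quotient of $\C^{2\gamma}$ by this group, with coordinates $(t,w)$. Its holomorphic characters identify $G$ with $(\C^*)^{2\gamma}$. The functions $x$ and
\[
y:=w-\nabla\vartheta_0/\vartheta_0
\]
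identify $G\setminus\{\vartheta_0=0\}$ with $A_0\times\C^\gamma$, compatibly with conjugation.

Let $\Theta:=\sum_i\vartheta_i^2$ and $G':=G\setminus\{\Theta=0\}$. The set $G'$ contains all real points of $G$. On it, consider the map
\[
R:=\Big(\Big(\frac{x_ix_j}{q}\Big)_{0\le i,j\le k},\ y-\frac{\nabla q}{2q}\Big)=\Big(\Big(\frac{\vartheta_i\vartheta_j}{\Theta}\Big)_{0\le i,j\le k},\ w-\frac{\nabla\Theta}{2\Theta}\Big).
\]
It is a biholomorphism of $G'$ onto a closed real algebraic variety $A'\times\C^\gamma$. Here $A'$ is the Veronese image of $A\setminus\{\Theta=0\}$, whose real locus is compact. By \eqref{eq:cylinder}, the projection of $K$ to $G$ lies in a compact set $Y$ of real points of $G'$.

\begin{lemma}\label{lem:runge}
There is a relatively compact open neighborhood $O$ of $Y$ in $G'$ with the following property. For every holomorphic function $F$ on $G'$ and every $\varepsilon>0$, there is $f\in\C[A_0\times\C^\gamma]$ such that
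\[
|F-f|\le\varepsilon\,(1+|x|)\quad\text{on }O\setminus\{\vartheta_0=0\}.
\]
\end{lemma}

\begin{proof}
Let $\chi$ run through a basis of characters of $G$ and their inverses. The functions $\chi+\chi^*$ and $\mathrm i(\chi-\chi^*)$ embed $G$ as a closed submanifold of $\C^{8\gamma}$, and they map $Y$ into $\R^{8\gamma}$. So $Y$ is holomorphically convex in $G$, and it has a compact holomorphically convex neighborhood contained in $G'$. Let $O$ be its interior. By the Oka-Weil theorem and Laurent expansion, $F$ is a uniform limit on $O$ of linear combinations of characters. It is thus enough to treat a character
\[
F=\exp(\alpha^Tt-\beta^Tw),\qquad\alpha^T\omega-\beta^T\eta_\omega\in2\pi\mathrm i\Z\quad\forall\omega\in\Lambda .
\]

The function $\vartheta(t):=\exp(\alpha^T(t-\beta))\,\vartheta_0(t-\beta)$ satisfies \eqref{eq:automorphy}. Hence, for every $s\in\C$, the Baker-Akhiezer function (see \cite{K77})
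\[
F_s(t,w):=\frac{\vartheta(t+s\beta)}{\vartheta_0(t)}\,\exp(-s\beta^Tw)
\]
is well defined on $G\setminus\{\vartheta_0=0\}$, and $F_1=F$.

Each Taylor coefficient of $F_s$ at $s=0$ is a polynomial in $w$, and therefore in $y$. As a polynomial in $y$, it has coefficients that are $\Lambda$-periodic meromorphic functions of $t$ with poles in $\{\vartheta_0=0\}$. So it belongs to $\C[A_0\times\C^\gamma]$. Since $\vartheta_0F_s$ is entire in $(s,t,w)$, its Taylor series converges at $s=1$, uniformly on a bounded set of $\C^{2\gamma}$ that covers $O$. On this set $1/|\vartheta_0|\le C(1+|x|)$, because the $\vartheta_i$ have no common zero. A partial sum of the series gives $f$.
\end{proof}

\begin{theorem}\label{thm:abelian}
Suppose that $K$ satisfies \eqref{eq:cylinder}.
\begin{itemize}
\item[(i)] $T(g)$ has the strong moment property if and only if $T(g)+(x-x^0,y-y^0)$ has it for every real point $(x^0,y^0)$ of $A_0\times\C^\gamma$.
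\item[(ii)] If $|\xi|$ is bounded on $K$ by a polynomial in $x$, then $T(g)$ is dense in $P(K)$, and every pseudo-moment functional has exactly one positive representing measure on $K$.
\item[(iii)] If $e=0$ and $g_1=4c^2q^2-(2qy-\nabla q)^T(2qy-\nabla q)$, then for every $p\in P(K)$ there is $l\in\N$ such that $p+\varepsilon\theta^l\in T(g)$ for all $\varepsilon>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $f:=(x,y)$ in case (i), and $f:=z$ in the other cases. For large $j$, the map $(1,f)/q^j$ is bounded on $K$. Apply Lemma \ref{lem:small} to this map together with $R$. We get a complex neighborhood $\Omega$ on which $(1,f)/q^j$ is bounded and $(x,y)\in O$. The function $1/q^j$ is holomorphic on $G'$, so it is determinate on $\Omega$ by Lemma \ref{lem:runge}.

Theorem \ref{thm:det} now gives (ii), and sufficiency in (i). Necessity in (i) holds because a positive measure on $K$ that annihilates an ideal is supported on its zero set.

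For (iii), let $B$ be the real algebra generated by the components of $R$. For $h\in\R[V]$ and large $r$, the function $h/q^{2r}$ lies in $B$ and vanishes where $1/q$ does. Choose $r_i$ with $\tilde g_i:=g_i/q^{2r_i}\in B$ and $r_1=1$. The inequalities $\tilde g_i\ge0$ define a compact set of real points of $A'\times\C^\gamma$, and its points with $1/q\neq0$ are those of $R(K)$. So $p/q^{2r}$ is nonnegative on this set for some $r\ge\sum_ir_i$. By Schm\"udgen's Positivstellensatz \cite{S91}, for every $\varepsilon>0$ there is a finite sum
\[
p+\varepsilon q^{2r}=\sum_is_i^2\,\tau_i ,\qquad s_i\in B,
\]
where each $\tau_i$ is one of the finitely many polynomials $q^{2r}\tilde g_1^{\alpha_1}\cdots\tilde g_m^{\alpha_m}\in T$, $\alpha\in\{0,1\}^m$.

Approximate the $s_i$ by real polynomials with Lemma \ref{lem:runge}. For every $\delta>0$ we obtain $h\in\R[V]$ with
\[
h\preceq p+\varepsilon q^{2r},\qquad|h|^2\le\delta^2\rho^{k'}\text{ on }\Omega,
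\]
where $k'$ depends neither on $\varepsilon$ nor on $\delta$. Theorem \ref{thm:arch} gives $h^2\preceq\delta^2C\theta^l$. Since $-2\delta h\preceq\delta^2+h^2$, it follows that
\[
p+\varepsilon q^{2r}+\tfrac\delta2(1+C\theta^l)\in T .
\]
As $\varepsilon$ and $\delta$ are arbitrary, (iii) follows from \eqref{eq:theta} after increasing $l$.
\end{proof}

\section{The regularized hierarchy without the Carleman condition}\label{sec:hierarchy}

Let $p\in\R[V]$ have a finite infimum $p^*$ on $K$. Let $T(g)_d$ be the truncation of $T(g)$ to terms of degree at most $2d$. With products of constraints included, the regularized SOS problem of \cite{H25} has the value
\[
v_d(\varepsilon):=\sup\{v\in\R : p-v-r\in T(g)_d\text{ for some $r\in\R[V]$ with }\|r\|_{L^2(\mu)}\le\varepsilon\}.
\]

\begin{corollary}\label{cor:hierarchy}
Suppose that the assumptions of Theorem \ref{thm:det} hold with $f=(z_1,\ldots,z_n)$, as they do in Theorem \ref{thm:abelian}(ii). Let $\mu$ be any positive measure on $V\cap\R^n$ with finite moments that gives positive mass to every nonempty relatively open subset of $K$. Then
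\[
\lim_{\varepsilon\downarrow0}\ \lim_{d\to\infty}v_d(\varepsilon)=p^* .
\]
\end{corollary}

\begin{proof}
\emph{Lower limit.} We have $p-p^*\in P(K)=\overline T$. By separation, $p-p^*$ is in the $L^2(\mu)$ closure of $T$. So for each $\varepsilon>0$ we have $v_d(\varepsilon)\ge p^*$ when $d$ is large.

\emph{Upper limit.} Fix $v_0>p^*$. If $v\ge v_0$ is feasible, then $|r|\ge\max(v_0-p,0)$ on $K$. The right-hand side has positive norm in $L^2(K,\mu)$. For $\varepsilon$ below this norm, $v_d(\varepsilon)\le v_0$ for all $d$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Serre}\label{sec:serre}

Let $A_0$ be the elliptic curve $x_2^2=x_1^3-1$, with its origin at infinity. Let $V=A_0\times\C$ and
\[
K=\{(x_1,x_2,y)\in\R^3 : x_2^2=x_1^3-1,\ \ x_1^2-(x_1y-x_2)^2\ge0\}.
\]
On the real curve $x_1\ge1$, so $K$ is the unbounded band $|y-x_2/x_1|\le1$. Scale $t$ so that $\nabla x_1=2x_2/3$. Here $q=x_1^2+x_1^3$, and
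\[
\frac{\nabla q}{2q}=\frac{x_2}{x_1}-\frac{x_2}{3x_1(x_1+1)} .
\]
The last term is bounded on the real curve, so \eqref{eq:cylinder} holds. By Theorem \ref{thm:abelian}(ii), every functional that is nonnegative on the quadratic module of the single inequality has a unique positive representing measure on $K$.

\emph{Every polynomial that is bounded on $K$ is constant.} Indeed, $t$ and $y':=y-x_2/x_1$ are local coordinates on $G$ near the line $t=0$. In these coordinates $K$ is given by $t\in\R\setminus\{0\}$ and $y'\in[-1,1]$. So a polynomial bounded on $K$ has no pole along this line, and it is holomorphic on $G$. It is also a polynomial in $w$. Its Laurent series therefore involves only characters that do not depend on $w$. These are holomorphic functions on the compact curve $A$, hence constants.

Thus the fibre theorem of \cite{S03} gives no reduction here. The bounded functions that replace bounded polynomials are transcendental: they are the characters of $G$.

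\subsection{Serre and Motzkin}

Kuhlmann and Marshall \cite{KM02} studied \emph{sequential density}: for every $p\in P(K)$ there is a polynomial $f$ with $p+\varepsilon f\in T(g)$ for all $\varepsilon>0$. Theorem \ref{thm:abelian}(iii) is an instance. This property implies density, and Netzer \cite{N10} found a preordering for which the converse fails. We show that the converse can fail for all descriptions of a set at once. With $K$ as in Section \ref{sec:serre}, let $V=A_0\times\C\times\C^3$ and
\[
K':=\{(x,y,\xi)\in K\times\R^3 : |\xi|^2\le x_1^2\}.
\]

\begin{theorem}\label{thm:sequential}
For every finite description $g$ of the five-dimensional set $K'$, the preordering $T(g)$ is dense in $P(K')$, but it is not sequentially dense.
\end{theorem}

\begin{proof}
Density follows from Theorem \ref{thm:abelian}(ii).

\emph{Step 1: growth bounds the degree in $\xi$.} Let $F=\sum_\beta F_\beta(x,y)\,\xi^\beta$ be $O(x_1^l)$ on $K'$. Substitute $\xi=x_1\xi'$ with $|\xi'|\le1$. By equivalence of norms on polynomials of a given degree in $\xi'$, we get $F_\beta=O(x_1^{l-|\beta|})$ on $K$. For $|\beta|>l$, the polynomial $F_\beta$ is bounded on $K$ and tends to zero at infinity. So it vanishes, by Section \ref{sec:serre}. Hence $F$ has degree at most $l$ in $\xi$. With $l=0$ this also shows that every polynomial bounded on $K'$ is constant.

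\emph{Step 2: a local obstruction.} Discard the $g_j$ that are zero in $\R[V]$. As $K'$ has nonempty interior in the real locus of $V$, there is a point $(x^0,y^0,\xi^0)\in K'$ at which all the $g_j$ are positive. Let $p:=p_M(\xi-\xi^0)$, where
\[
p_M(\xi):=\xi_1^4\xi_2^2+\xi_1^2\xi_2^4+\xi_3^6-3\xi_1^2\xi_2^2\xi_3^2
\]
is the Motzkin form, which is nonnegative and not SOS. Suppose that for some polynomial $f$ and all $\varepsilon\in(0,1]$,
\[
p+\varepsilon f=\sum_\alpha s_{\alpha,\varepsilon}\,g_1^{\alpha_1}\cdots g_m^{\alpha_m}
\]
with SOS multipliers $s_{\alpha,\varepsilon}$.

On $K'$ each term lies between $0$ and $p+|f|$, which is $O(x_1^l)$ for some $l$. By Step 1, the multipliers have degree at most $l$ in $\xi$. Now fix $(x,y)=(x^0,y^0)$. On a small ball around $\xi^0$ the $g_j$ are bounded away from zero, so the multipliers are bounded there uniformly in $\varepsilon$. Along a sequence $\varepsilon\to0$ they converge to SOS polynomials $s_\alpha\in\R[\xi]$, and
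\[
p_M(\xi-\xi^0)=\sum_\alpha s_\alpha(\xi)\,(g_1^{\alpha_1}\cdots g_m^{\alpha_m})(x^0,y^0,\xi).
\]
Comparing the terms of lowest order at $\xi^0$ shows that $p_M$ is SOS, a contradiction.
\end{proof}

On $K'$, no finite family of constraints makes perturbations of bounded degree sufficient for every positive polynomial. Residuals of unbounded degree, which the regularized hierarchy allows, are always sufficient by Corollary \ref{cor:hierarchy}.

\end{document}
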